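# Best Constants in the Sharpness of Convergence Bounds for CG and MINRES

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is known that, in exact arithmetic, a single positive definite system can keep the residuals of the Conjugate Gradient (CG) method within a factor $\sqrt2$ of the Chebyshev bound at every step before termination. We determine the smallest possible factor for every order $n\ge2$ and condition number $\kappa>1$, together with the essentially unique system that attains it.

We then let the spectrum lie in a union of $m$ compact real intervals that excludes the origin. For every $n>m$, one system of order $n$ has residuals within a factor $\sqrt{2m}$ of the min-max polynomial bound at all steps $k\le n-m$. This holds for MINRES, and for CG when the intervals are positive. No smaller factor works for all unions of $m$ intervals and all $n$. A consequence for eigenvector convergence in the Lanczos algorithm, including interior eigenvectors, is also given.

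## 1 Introduction

Let $A$ be a nonsingular Hermitian matrix of order $n$ and let $b\neq0$. In exact arithmetic and with $x_0=0$, both CG and MINRES choose the $k$th approximate solution of $Ax=b$ so as to minimize $\|b-Ax_k\|$ over
$$\mathcal K_k=\operatorname{span}\{b,Ab,\dots,A^{k-1}b\}.$$
For CG, $A$ is positive definite and $\|z\|=(z^*A^{-1}z)^{1/2}$. For MINRES the norm is Euclidean. In either case write $\rho_k=\|b-Ax_k\|/\|b\|$.

If the eigenvalues of $A$ lie in a compact set $E\subset\mathbb R\setminus\{0\}$, then
$$\rho_k\le M_k(E):=\min_{\deg p\le k,\ p(0)=1}\ \max_{t\in E}|p(t)|.\tag{1.1}$$
For positive definite $A$ with condition number $\kappa(A)\le\kappa$, this gives Meinardus' bound [11]
$$\rho_k\le \frac{2}{\Delta^k+\Delta^{-k}},\qquad \Delta=\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.\tag{1.2}$$
These bounds are attained at any one prescribed step [8, 11], but by a system that depends on the step. The question studied here is

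> *How closely can one system follow the bound at all steps at once?*

Li [9] raised this question for (1.2) and answered it with eigenvalues at translated Chebyshev zeros. In his example the ratio of the bound to the residual approaches roughly $\kappa^{1/4}/\sqrt2$ when $\kappa$ is large. He later showed that on Meinardus' own example the ratio never exceeds $\sqrt2$ for $1\le k\le n-1$ [10]. This is the best result for (1.2) that we know of.

For several intervals, a factor can be extracted from potential theory. Jensen's inequality for harmonic measure, combined with the upper bound on $M_k(E)$ of Christiansen, Simon and Zinchenko [3], gives the factor $2\exp \mathrm{PW}(E,0)$, where $\mathrm{PW}$ is the Parreau–Widom constant. See [2] for refined $L^2$ lower bounds of this kind. This factor depends on the geometry of $E$, and it is unbounded already over unions of two intervals.

We prove two results.

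**One interval** (Theorems 4.1 and 4.2). *For $n\ge2$ and $\kappa>1$, the smallest factor $\Gamma_n(\kappa)$ within which one system can follow (1.2) for all $1\le k\le n-1$ is given by the explicit recurrence (4.1). It satisfies*
$$2-\frac2L\le\Gamma_n(\kappa)^2\le2-\frac1L,\qquad L=1+\frac{(n-2)\sqrt\kappa}{\kappa+1}.\tag{1.3}$$
*The extremal system of order $n$ is unique up to scaling and unitary change of basis. For $n\ge3$ it is strictly better than Meinardus' example.*

**Several intervals** (Theorems 5.1 and 5.2). *If $E\subset\mathbb R\setminus\{0\}$ is a union of $m$ compact intervals and $n>m$, then some system of order $n$ with spectrum in $E$ satisfies*
$$\frac{M_k(E)}{\sqrt{2m}}\le\rho_k\le M_k(E)\qquad\text{for all }1\le k\le n-m.\tag{1.4}$$
*For CG we assume $E\subset(0,\infty)$. For each $m$, the constant $\sqrt{2m}$ is the smallest one valid for all such $E$ and $n$.*

The case $m=1$ of (1.4) recovers Li's factor $\sqrt2$. The case $m=2$ shows that the two-interval min-max bound for indefinite MINRES is sharp within a factor $2$, wherever the intervals lie.

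The same extremal problems occur in statistics, as extrapolation designs for polynomial regression. Dette and Wong [7] studied the efficiency in lower degrees of the design that corresponds to Meinardus' example, and proposed criteria that compromise between degrees. The limit $\kappa\to1$ of our one-interval problem is the maximin problem for leading coefficients treated by Dette [5]. Section 4 uses the canonical moment parametrization [6] and an identity of Dette [4].

Section 2 restates the problem in terms of measures. Section 3 constructs a measure on several intervals that is nearly extremal in all degrees. Sections 4 and 5 prove the two main results, Section 6 treats the Lanczos algorithm, and Section 7 concludes.

**Notation.** $\mathcal P_k$ is the set of real polynomials $p$ with $\deg p\le k$ and $p(0)=1$. $T_k$ is the Chebyshev polynomial of the first kind, $e_1$ is the first coordinate vector, and $a_+=\max\{a,0\}$. The intervals in a union are taken to be disjoint, and they may be single points unless stated otherwise.

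## 2 A minimization problem

For a finite positive measure $\mu$ with compact support in $\mathbb R\setminus\{0\}$, define
$$\Lambda_k(\mu)=\min_{p\in\mathcal P_k}\int p^2\,d\mu .$$
By the normal equations, $p\in\mathcal P_k$ is a minimizer if and only if
$$\int p\,q\,d\mu=q(0)\int p\,d\mu\qquad\text{whenever }\deg q\le k.\tag{2.1}$$
In that case $\Lambda_k(\mu)=\int p\,d\mu$.

Let $A=U\operatorname{diag}(\lambda_j)U^*$ with $U$ unitary, and put $\hat b=U^*b$. The *measure of the system* is the probability measure $\mu$ whose mass at $\lambda_j$ is proportional to $|\hat b_j|^2/\lambda_j$ for CG, and to $|\hat b_j|^2$ for MINRES. Then
$$\rho_k^2=\Lambda_k(\mu).\tag{2.2}$$
Conversely, every probability measure on $E$ with at most $n$ atoms is the measure of a real diagonal system of order $n$ with spectrum in $E$. For CG this requires $E\subset(0,\infty)$.

The next lemma, a standard moment space argument, lets us work with continuous measures.

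**Lemma 2.1.** *Let $E\subset\mathbb R\setminus\{0\}$ be a union of $m$ compact intervals, $\mu$ a probability measure on $E$, and $N\ge1$. There is a probability measure $\nu$ on $E$ with at most $N+m$ atoms such that $\Lambda_k(\nu)\ge\Lambda_k(\mu)$ for all $k\le N$.*

*Proof.* The convex hull $\mathcal C$ of $\{(t,t^2,\dots,t^{2N}):t\in E\}$ is compact and contains the moment vector of $\mu$. Increase the last coordinate of this vector as far as is possible within $\mathcal C$. The result is a boundary point of $\mathcal C$, and it is the moment vector of a finitely supported probability measure $\nu$ on $E$.

For $p\in\mathcal P_N$, the coefficient of $t^{2N}$ in $p^2$ is nonnegative. Hence $\int p^2d\nu\ge\int p^2d\mu$.

A supporting hyperplane at the boundary point gives a nonzero polynomial of degree at most $2N$ that is nonnegative on $E$ and vanishes at the atoms of $\nu$. Suppose $i$ atoms are interior to $E$ and $e\le2m$ atoms are endpoints. Interior zeros are multiple, so $2i+e\le2N$. Therefore $i+e\le N+m$. ∎

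## 3 Reflectionless measures on several intervals

Until the proof of Theorem 3.1, $E$ is a union of $m$ nondegenerate compact intervals, none containing $0$. Write
$$S=\{1/t:t\in E\}=\bigcup_{j=1}^m[\alpha_j,\beta_j],\qquad \alpha_1<\beta_1<\dots<\alpha_m<\beta_m,$$
and note that $0\notin S$. Set
$$R(w)=\prod_{j=1}^m(w-\alpha_j)(w-\beta_j),\qquad Y=\prod_{j=1}^{m-1}[\beta_j,\alpha_{j+1}].$$
For $y\in Y$ define
$$q_y(w)=\prod_{j=1}^{m-1}(w-y_j),\qquad d\sigma_y(s)=\frac{|q_y(s)|}{\pi\sqrt{|R(s)|}}\,ds\quad(s\in S).$$
If $m=1$, then $Y$ is a single point and $q_y=1$.

These are the classical reflectionless measures of $S$; see [2, §§5–6]. Choose the branch $\sqrt{R(w)}\sim w^m$ at infinity. On $[\alpha_j,\beta_j]$ we have $\sqrt{R(s+i0)}=i(-1)^{m-j}\sqrt{|R(s)|}$ and $(-1)^{m-j}q_y(s)\ge0$. Cauchy's formula therefore gives
$$G(w):=\int\frac{d\sigma_y(s)}{w-s}=\frac{q_y(w)}{\sqrt{R(w)}}\qquad(w\notin S).\tag{3.1}$$
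In particular, $\sigma_y$ has mass $1$. Let $\mu_y$ be its image on $E$ under $s\mapsto1/s$.

We first show that this one family contains a nearly extremal measure for every degree. That an $(m-1)$-parameter family of $L^2$ problems can control a uniform norm problem is familiar from function theory on multiply connected domains [1, 15]. The Pell-type expression $V$ below is a classical device for orthogonal polynomials on several intervals [13]. The additional step here is to choose $y$ so that all residues of $V/q_y^2$ vanish.

**Lemma 3.1.** *For each $k\ge1$ there is $y\in Y$ such that*
$$\Lambda_k(\mu_y)\ge1-\sqrt{1-M_k(E)^2}.$$

*Proof.* For $y\in Y$, let $p$ be the minimizer for $\Lambda=\Lambda_k(\mu_y)$. Put $f(w)=p(1/w)$ and $q=q_y$. By (2.1),
$$\int f\,d\sigma_y=\Lambda,\qquad\int f(s)s^{-i}\,d\sigma_y(s)=0\quad(1\le i\le k).$$
Consequently
$$\Phi(w):=\int\frac{f(s)\,d\sigma_y(s)}{w-s}$$
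is $O(w^k)$ at $0$ and is $\Lambda/w+O(w^{-2})$ at infinity. The function
$$h(w):=f(w)G(w)-\Phi(w)=\int\frac{f(w)-f(s)}{w-s}\,d\sigma_y(s)$$
is a real polynomial in $1/w$. By (3.1),
$$V:=f^2q^2-Rh^2=R\,\Phi\,(2fG-\Phi).$$
The first expression shows that $V$ is a Laurent polynomial. The second shows that it is bounded at $0$ and is asymptotic to $\Lambda(2-\Lambda)w^{2m-2}$ at infinity. So $V$ is a polynomial of degree $2m-2$ with leading coefficient $\Lambda(2-\Lambda)$.

The moments of $\mu_y$ are continuous in $y$ and its Gram matrices are positive definite. Hence the coefficients of $V$ are continuous in $y$.

The $y_j$ are distinct. With $q_j=q/(w-y_j)$, partial fractions give
$$\frac{V}{q^2}=\Lambda(2-\Lambda)+\sum_{j=1}^{m-1}\left[\frac{C_j}{(w-y_j)^2}+\frac{B_j}{w-y_j}\right],\tag{3.2}$$
where $C_j=(V/q_j^2)(y_j)$ and $B_j=(V/q_j^2)'(y_j)$ are continuous on $Y$. If $y_j\ne0$, then $f$ and $h$ are analytic at $y_j$, and
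$$C_j=-\Big(\frac{Rh^2}{q_j^2}\Big)(y_j),\qquad B_j=-\Big(\frac{Rh^2}{q_j^2}\Big)'(y_j).$$
Since $R\ge0$ on the closed gaps of $S$, we get $C_j\le0$. By continuity this also holds when $y_j=0$.

At the ends of the $j$th gap, which are nonzero, $R$ vanishes, with $R'(\beta_j)>0$ and $R'(\alpha_{j+1})<0$. Thus $B_j\le0$ on the face $y_j=\beta_j$ of the box $Y$, and $B_j\ge0$ on the opposite face. The Poincaré–Miranda theorem [12] states that a continuous map on a box with these signs on opposite faces has a zero. So we may fix $y$ with $B_1=\dots=B_{m-1}=0$. For $m=1$ there is nothing to choose.

On $S$ we have $R\le0$. For this $y$, (3.2) gives
$$f^2\le V/q^2\le\Lambda(2-\Lambda)$$
in the interior of $S$, and by continuity $f^2\le\Lambda(2-\Lambda)$ on all of $S$. Hence $M_k(E)^2\le1-(1-\Lambda)^2$. As $\Lambda\le1$, the lemma follows. ∎

The parameter $y$ in Lemma 3.1 depends on $k$. However, one member of the family dominates all the others up to a factor $m$.

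**Lemma 3.2.** *Let $q_*$ be the monic polynomial of degree $m-1$ determined by*
$$\int_{\beta_j}^{\alpha_{j+1}}q_*(w)\,dw=0\qquad(1\le j\le m-1).\tag{3.3}$$
*Then $q_*=q_{y_*}$ for some $y_*\in Y$, and $\mu_y\le m\,\mu_{y_*}$ for all $y\in Y$.*

*Proof.* Assume $m\ge2$. The set $\mathcal Q=\{q_y:y\in Y\}$ consists exactly of the monic polynomials $q$ of degree $m-1$ with $(-1)^{m-j}q\ge0$ on each $[\alpha_j,\beta_j]$. Indeed, these signs force a zero in every closed gap. Thus $\mathcal Q$ is a convex body of dimension $m-1$ in the space of coefficients. Let $\bar q\in\mathcal Q$ be its centroid.

We use the classical centroid argument of Minkowski and Radon. Fix $s\in S$ and $q\in\mathcal Q$. The map $\tilde q\mapsto|\tilde q(s)|$ is affine and nonnegative on $\mathcal Q$. For $0<u<1$, it is at least $u|q(s)|$ on the subset $uq+(1-u)\mathcal Q$, which has relative volume $(1-u)^{m-1}$. Its mean value therefore satisfies
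$$|\bar q(s)|\ge|q(s)|\int_0^1(1-u)^{m-1}du=\frac{|q(s)|}m .$$

It remains to identify $\bar q$. Up to sign, the Jacobian of $y\mapsto q_y$ is the Vandermonde determinant of $y$, which has constant sign on $Y$. So $\bar q(w)$ is a constant multiple of the integral over $Y$ of the Vandermonde determinant of $(y_1,\dots,y_{m-1},w)$. Integrating $w$ over the $j$th gap gives $0$, by antisymmetry in $w$ and $y_j$. Thus $\bar q$ satisfies (3.3).

The difference of two monic solutions of (3.3) has degree at most $m-2$ and a zero in each of the $m-1$ gaps, so it vanishes. Hence $\bar q=q_*$. ∎

**Theorem 3.1.** *Let $E\subset\mathbb R\setminus\{0\}$ be a union of $m$ compact intervals. There is a probability measure $\mu$ on $E$ such that*
$$\Lambda_k(\mu)\ge\frac{1-\sqrt{1-M_k(E)^2}}{m}\ge\frac{M_k(E)^2}{2m}\qquad\text{for all }k\ge1.\tag{3.4}$$
*If the intervals are nondegenerate, one may take $\mu=\mu_{y_*}$.*

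*Proof.* In the nondegenerate case, Lemma 3.2 gives $\Lambda_k(\mu_{y_*})\ge\Lambda_k(\mu_y)/m$ for every $y\in Y$. Now apply Lemma 3.1.

In general, let $E_\varepsilon$ be the closed $\varepsilon$-neighborhood of $E$, with $\varepsilon$ small. Since $M_k(E_\varepsilon)\ge M_k(E)$, the measure constructed for $E_\varepsilon$ gives each $p^2$, $p\in\mathcal P_k$, an integral at least equal to the middle term of (3.4). So does any weak limit point of these measures as $\varepsilon\to0$, and such a limit is supported on $E$. ∎

## 4 Sharpness in rate of convergence on one interval

Fix $\kappa>1$ and $n\ge2$, and put $N=n-1$. Define
$$\theta=\ln\Delta,\qquad \chi=\cosh\theta=\frac{\kappa+1}{\kappa-1},\qquad c_k=\cosh k\theta=T_k(\chi),$$
$$\tau_k=\tanh k\theta,\qquad\tau=\tau_1=\frac{2\sqrt\kappa}{\kappa+1},\qquad \xi_k=\tau_k\tau_{k+1},\qquad\eta_k=\tau_k+\tau_{k+1}.$$
The bound (1.2) is $1/c_k$.

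Starting from $\varphi_N=0$, compute for $k=N-1,\dots,1$
$$\varphi_k=\varphi_{k+1}+\frac{\tau D_k^2}{\xi_k\eta_k+\tau D_k},\qquad D_k=(\xi_k-\varphi_{k+1})_+,\tag{4.1}$$
and set
$$\Gamma=\Gamma_n(\kappa)=\sqrt{1+\varphi_1}.$$
Let $\ell$ be the least index in $\{1,\dots,N\}$ such that $D_k>0$ for all $\ell\le k<N$.

**Theorem 4.1.** *The following hold for CG, and for MINRES on positive definite systems.*

1. *There is a tridiagonal system of order $n$ with $\kappa(A)=\kappa$ such that $\rho_k\ge1/(\Gamma c_k)$ for $1\le k\le n-1$, with equality for $\ell\le k\le n-1$.*
2. *Every positive definite system with $\kappa(A)\le\kappa$, of any order, has $\rho_k\le1/(\Gamma c_k)$ for some $1\le k\le n-1$.*
3. *Suppose a positive definite system with $\kappa(A)\le\kappa$ has $\rho_k\ge1/(\Gamma c_k)$ for all $1\le k\le n-1$. Then, after scaling $A$, its measure is that of the system in part 1. If its order is $n$, it is that system up to scalings of $A$ and $b$ and a unitary change of basis.*

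### 4.1 The extremal system

We use the addition formulas
$$\frac{c_{k+1}}{c_k}=\chi(1+\tau\tau_k),\qquad\frac{c_k}{c_{k+1}}=\chi(1-\tau\tau_{k+1}),\qquad \tau_{k+1}-\tau_k=\frac{\chi\tau}{c_kc_{k+1}}=\tau(1-\xi_k).\tag{4.2}$$
For $\ell\le k<N$, the recurrence (4.1) gives $0\le\varphi_{k+1}<\varphi_k<\xi_k$ and
$$\frac1{\xi_k-\varphi_k}-\frac1{\xi_k-\varphi_{k+1}}=\frac{\tau}{\xi_k\eta_k}.\tag{4.3}$$
Also $\xi_{\ell-1}\le\varphi_\ell<\xi_\ell$, where $\xi_0=0$. Since $\xi_k$ increases with $k$, we have $D_k=0$ for $k<\ell$. Thus $\varphi_1=\varphi_\ell$.

Put $\gamma_k=\tau_k+\varphi_k/\tau_k$ for $\ell\le k\le N$, and $\gamma_k=\gamma_\ell$ for $0\le k<\ell$. Then $\eta_{\ell-1}\le\gamma_\ell<\eta_\ell$. The squared residuals of the extremal system will be proportional to
$$f_k=\begin{cases}1+\varphi_\ell-\gamma_\ell\tau_k,&0\le k\le\ell,\\ 1-\tau_k^2=c_k^{-2},&\ell\le k\le N.\end{cases}$$
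The two formulas agree at $k=\ell$, and $f_0=\Gamma^2$. For $k<\ell$,
$$f_k-c_k^{-2}=(\tau_\ell-\tau_k)(\varphi_\ell/\tau_\ell-\tau_k)\ge0.\tag{4.4}$$

For $0\le k<N$ we have
$$d_k:=f_k-f_{k+1}=\omega_k(\tau_{k+1}-\tau_k),\qquad \omega_k=\begin{cases}\gamma_\ell,&k<\ell,\\ \eta_k,&k\ge\ell.\end{cases}$$
Set
$$u_k=\tau_k\Big(\frac{\omega_k}{\gamma_k}-1\Big),\qquad v_k=\tau_{k+1}\Big(\frac{\omega_k}{\gamma_{k+1}}-1\Big).$$
Both vanish for $k<\ell$. For $k\ge\ell$ both are positive, and
$$\frac1{u_k}=\frac{\eta_k}{\xi_k-\varphi_k}-\frac1{\tau_k},\qquad\frac1{v_k}=\frac{\eta_k}{\xi_k-\varphi_{k+1}}-\frac1{\tau_{k+1}}.$$
By (4.2) and (4.3), $1/u_k-1/v_k=\tau$. So in all cases
$$(1-\tau u_k)(1+\tau v_k)=1.\tag{4.5}$$

Finally, define
$$h_k=\frac{\omega_k}{\omega_{k-1}}(1+\tau v_{k-1})(1+\tau v_k),\qquad g_k=\frac{h_k}{1+h_k}\qquad(1\le k<N),$$
with $g_0=0$ and $g_N=1$. Note that
$$h_k=1\ \ (k<\ell),\qquad h_k>1\ \ (\ell\le k<N).\tag{4.6}$$
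Let $J$ be the symmetric tridiagonal matrix of order $n$ with zero diagonal and off-diagonal entries $\sqrt{(1-g_{k-1})g_k}$, $1\le k\le N$. The extremal system is
$$A=\chi I-J,\qquad b=e_1\ \text{ for CG},\qquad b=A^{-1/2}e_1\ \text{ for MINRES}.\tag{4.7}$$

*Proof of Theorem 4.1, part 1.* Define polynomials by $P_0=1$, $P_1=s$, and
$$P_{k+1}-sP_k=h_k(sP_k-P_{k-1})\qquad(1\le k<N).\tag{4.8}$$
Equivalently, $sP_k=(1-g_k)P_{k+1}+g_kP_{k-1}$. Put $X=sP_N-P_{N-1}$.

Up to constant factors, $P_1,\dots,P_N,X$ are the characteristic polynomials of the leading principal submatrices of $J$. Hence $P_0,\dots,P_N$ are orthogonal for the spectral measure $\nu$ of $(J,e_1)$, whose atoms are the $n$ zeros of $X$.

The matrix $J$ is diagonally similar to the stochastic matrix with off-diagonal entries $g_k$ and $1-g_k$ in row $k=0,\dots,N$. So its eigenvalues, and the zeros of all $P_k$, lie in $[-1,1]$. Since $P_k(\pm1)=(\pm1)^k$, both $\pm1$ are eigenvalues. Thus $\kappa(A)=\kappa$.

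Next we evaluate $P_k(\chi)$. Put $z_k=c_k^2\tau_k/\gamma_k$, so that $z_Nf_N=1$. By (4.2),
$$1-d_kz_k=\frac{\chi c_k}{c_{k+1}}(1-\tau u_k),\qquad 1+d_kz_{k+1}=\frac{\chi c_{k+1}}{c_k}(1+\tau v_k).$$
Let $\Pi_0=1$ and $\Pi_{k+1}/\Pi_k=(c_{k+1}/c_k)(1+\tau v_k)$. Then $\Pi_1=\chi$, and (4.5) gives
$$\Pi_{k+1}-\chi\Pi_k=z_kd_k\Pi_{k+1}\quad(k<N),\qquad \chi\Pi_k-\Pi_{k-1}=z_kd_{k-1}\Pi_{k-1}\quad(1\le k\le N).$$
Moreover $d_k\Pi_{k+1}=h_kd_{k-1}\Pi_{k-1}$, by (4.2) and the definition of $h_k$. So $\Pi_k$ satisfies (4.8) at $s=\chi$, and $\Pi_k=P_k(\chi)$.

For $F_k=f_k\Pi_k$, the same relations give
$$F_{k+1}-\chi F_k=(f_kz_k-1)d_k\Pi_{k+1},\qquad\chi F_k-F_{k-1}=(f_kz_k-1)d_{k-1}\Pi_{k-1}.$$
Hence $F_k$ also satisfies (4.8) at $s=\chi$, together with the end condition $\chi F_N=F_{N-1}$.

In the variable $s=\chi-t$, the measure $\mu$ of (4.7) is proportional to $d\nu(s)/(\chi-s)$. By orthogonality, $P_k/\Pi_k$ satisfies (2.1). Therefore
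$$\rho_k^2=\tilde F_k/\Pi_k,\qquad \tilde F_k:=\int P_k\,d\mu.$$
For $1\le k\le N$ we have $\int(\chi-s)P_k\,d\mu=0$, and $X=0$ on the support of $\mu$. So $\tilde F_k$ satisfies the same recurrence and end condition as $F_k$.

These conditions determine a sequence up to a factor. As $\tilde F_0=1$, we get $\tilde F_k=F_k/f_0$, that is,
$$\rho_k^2=f_k/\Gamma^2 .$$
Part 1 now follows from (4.4) and the definition of $f_k$. ∎

### 4.2 Optimality and uniqueness

*Proof of Theorem 4.1, parts 2 and 3.* Define
$$w_k=(1-h_k^{-2})\prod_{j<k}h_j^{-2}\quad(1\le k<N),\qquad w_N=\prod_{j<N}h_j^{-2}.$$
These weights sum to $1$. By (4.6), they vanish for $k<\ell$ and are positive for $k\ge\ell$.

We first derive the identity of Dette [4] in the form we need. Let $Z_k=P_k^2-2sP_kP_{k-1}+P_{k-1}^2$. Then $Z_1=1-s^2$, and
$$Z_k=(1-s^2)P_k^2+(sP_k-P_{k-1})^2,\qquad Z_{k+1}=(1-s^2)P_k^2+h_k^2(sP_k-P_{k-1})^2 .$$
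Thus $Z_k=h_k^{-2}Z_{k+1}+(1-h_k^{-2})(1-s^2)P_k^2$. Iterating gives
$$(1-s^2)\Big(1-\sum_{k=\ell}^Nw_kP_k^2\Big)=w_NX^2 .$$
Hence $\sum w_kP_k^2\le1$ on $[-1,1]$, with equality exactly at the zeros of $X$, which include $\pm1$. Integrating against $\mu$ and using part 1, we find
$$\sum_{k=\ell}^N\frac{w_k\Pi_k^2}{\Gamma^2c_k^2}=1.$$

Scale any competing matrix so that its spectrum lies in $[\chi-1,\chi+1]$, and let $\tilde\mu$ be its measure in the variable $s$. Then
$$\sum_{k=\ell}^Nw_k\Pi_k^2\,\Lambda_k(\tilde\mu)\le\sum_{k=\ell}^Nw_k\Pi_k^2\int\Big(\frac{P_k}{\Pi_k}\Big)^2d\tilde\mu\le1=\sum_{k=\ell}^N\frac{w_k\Pi_k^2}{\Gamma^2c_k^2}.\tag{4.9}$$
This proves part 2.

Under the hypothesis of part 3, equality holds throughout (4.9). So $\tilde\mu$ is supported on the zeros of $X$, the polynomial $P_N/\Pi_N$ is a minimizer for $\tilde\mu$, and $\Lambda_N(\tilde\mu)=\Lambda_N(\mu)$. By (2.1),
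$$\int P_Nq\,d\tilde\mu=\int P_Nq\,d\mu\qquad\text{whenever }\deg q\le N.$$
By (4.8), $P_N$ and $X$ have no common zero. Taking for $q$ the Lagrange basis polynomials at the zeros of $X$ gives $\tilde\mu=\mu$.

This measure has $n$ atoms. It therefore determines a system of order $n$ up to the scaling of $b$ and a unitary change of basis. ∎

The second inequality in (4.9) holds for every probability measure on $[-1,1]$. After rescaling, it gives the following statement, which is needed in Section 5.

**Corollary 4.1.** *Let $I=[t_0-\delta,t_0+\delta]$ with $0<\delta<t_0$, and let $\kappa=(t_0+\delta)/(t_0-\delta)$. For every finite positive measure $\mu$ on $I$ and every $N\ge1$, there are $r\in\{1,\dots,N\}$ and $p\in\mathcal P_r$, with all its zeros in $I$, such that*
$$\int p^2d\mu\le\frac{\mu(I)}{\Gamma_{N+1}(\kappa)^2\,T_r(t_0/\delta)^2}.$$

### 4.3 The size of the constant

**Theorem 4.2.** *Let $n\ge2$, $\kappa>1$ and $L=1+(n-2)\tau/2$. Then*
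$$\frac1L\le2-\Gamma_n(\kappa)^2\le\frac{2-\tau}{L}.\tag{4.10}$$
*Moreover, $L\,(2-\Gamma_n(\kappa)^2)\to1$ as $L\to\infty$, uniformly in $\kappa$.*

*Proof.* Put $\psi_k=1-\varphi_k$ and $\psi=\psi_1=2-\Gamma^2$, so that $0<\psi\le\psi_k$. For $1\le k<N$,
$$\frac1{\psi_k}-\frac1{\psi_{k+1}}=\frac{\tau}{\xi_k\eta_k}\cdot\frac{(\xi_k-\varphi_k)_+}{1-\varphi_k}\cdot\frac{(\xi_k-\varphi_{k+1})_+}{1-\varphi_{k+1}}.$$
For $k\ge\ell$ this is (4.3), and for $k<\ell$ both sides vanish.

Each of the last two fractions lies between $(1-(1-\xi_k)/\psi)_+$ and $\xi_k$. Using $\xi_k\eta_k\le2$, $\xi_k/\eta_k\le1/2$, the inequality $(1-a)_+^2\ge1-2a$, and (4.2), we obtain
$$\frac\tau2-\frac{\tau_{k+1}-\tau_k}{\psi}\le\frac1{\psi_k}-\frac1{\psi_{k+1}}\le\frac\tau2 .$$
Summing the upper estimate gives $1/\psi\le L$. Summing the lower estimate over $K\le k<N$ and using $1/\psi\ge1/\psi_K$ gives
$$\psi\le\frac{2-\tau_K}{1+(N-K)\tau/2}\qquad(1\le K\le N).$$
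The choice $K=1$ completes (4.10).

If $L\to\infty$, then $N\tau\to\infty$. Take $K=\lceil\sqrt{N/\tau}\,\rceil$. Then $K/N\to0$ and $K\theta\ge K\tau\to\infty$, so $\tau_K\to1$. This gives the limit. ∎

**Remark 4.1.** Meinardus' example is (4.7) with every $h_k$ replaced by $1$. In that case $P_k=T_k$ and $\tilde F_k=c_{N-k}/c_N$, so its worst squared ratio is
$$1+\tau_{\lfloor N/2\rfloor}\tau_{\lceil N/2\rceil}.$$
By (4.6) and uniqueness, this exceeds $\Gamma^2$ for all $n\ge3$. For $n=3$ the two values are $1+\tau^2$ and $1+\tau^2/(2+\tau^2)$.

For fixed $\kappa$ and $n\to\infty$, Meinardus' example gives $2-O(\Delta^{-n})$, whereas
$$\Gamma^2=2-(1+o(1))\,\frac{\kappa+1}{n\sqrt\kappa}.$$

## 5 Sharpness in rate of convergence on several intervals

**Theorem 5.1.** *Let $E\subset\mathbb R\setminus\{0\}$ be a union of $m$ compact intervals and let $n>m$. There are a real symmetric matrix $A$ of order $n$ with spectrum in $E$ and a vector $b$ for which MINRES satisfies*
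$$\frac{M_k(E)^2}{2m}\le\frac{1-\sqrt{1-M_k(E)^2}}{m}\le\rho_k^2\le M_k(E)^2\qquad(1\le k\le n-m).$$
*If $E\subset(0,\infty)$, the same is true for CG.*

*Proof.* Apply Lemma 2.1 with $N=n-m$ to the measure of Theorem 3.1, and use (2.2). The upper bound is (1.1). ∎

**Theorem 5.2.** *Let $m\ge1$ and $0<C<\sqrt{2m}$. There are a union $E\subset(0,\infty)$ of $m$ nondegenerate compact intervals and an integer $k_0$ with the following property. For both CG and MINRES, every system with spectrum in $E$, of any order, has $\rho_k<M_k(E)/C$ for some $1\le k\le k_0$.*

*Proof.* Fix $N$ with $2mN/(N+1)>C^2$. Fix positive numbers $a_1,\dots,a_m$ whose pairwise ratios are irrational. For small $\varepsilon>0$ let
$$I_j=[\,j-\varepsilon^{a_j},\,j+\varepsilon^{a_j}\,],\qquad E=I_1\cup\dots\cup I_m .$$

For each pair $(j,r)$ with $1\le j\le m$ and $1\le r\le N$, set $n_i=\lceil ra_j/a_i\rceil$ for $i\ne j$. By irrationality,
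$$a_i(n_i-1)<ra_j<a_in_i.\tag{5.1}$$
Define
$$k=r+\sum_{i\ne j}n_i,\qquad W(t)=\prod_{i\ne j}(1-t/i)^{n_i},\qquad H=\frac{|W(j)|}{T_r(j\varepsilon^{-a_j})}.$$
Then $H$ is of exact order $\varepsilon^{ra_j}$ as $\varepsilon\to0$. There are finitely many pairs $(j,r)$. Let $k_0$ be the largest of the corresponding $k$; it does not depend on $\varepsilon$.

We first show that
$$M_k(E)\ge(1-o(1))H.\tag{5.2}$$
Choose $k+1$ nodes: the $r+1$ translated extreme points of $T_r$ in $I_j$, and $n_i$ equally spaced points in each other $I_i$, with spacing of order $\varepsilon^{a_i}$. Let $L_\nu$ be the Lagrange basis for these nodes. Interpolating any $p\in\mathcal P_k$ at them gives
$$1\le M_k(E)\sum_\nu|L_\nu(0)|.$$

For a node in $I_i$ with $i\ne j$, (5.1) gives $L_\nu(0)=O(\varepsilon^{-a_i(n_i-1)})=o(1/H)$.

For a node in $I_j$ we have $L_\nu(0)=(1+o(1))\tilde L_\nu(0)/W(j)$, where $\tilde L_\nu$ is the Lagrange basis for the nodes in $I_j$ alone. The numbers $\tilde L_\nu(0)$ alternate in sign, and so do the extreme values of $T_r$. Hence $\sum|\tilde L_\nu(0)|=T_r(j\varepsilon^{-a_j})$. This proves (5.2).

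Now let $\mu$ be any probability measure on $E$, and choose $j$ with $\mu(I_j)\le1/m$. Apply Corollary 4.1 to the restriction of $\mu$ to $I_j$. This gives $r$ and $p$, and $Wp\in\mathcal P_k$ for the $k$ attached to $(j,r)$.

For the interval $I_j$ we have $\tau\to1$ as $\varepsilon\to0$. So (4.10) gives $\Gamma_{N+1}^2\to2N/(N+1)$, and therefore
$$\int_{I_j}(Wp)^2d\mu\le\Big(\frac{N+1}{2mN}+o(1)\Big)H^2 .$$
On each other interval $I_i$ we have $p=O(1)$, because $p(0)=1$ and the zeros of $p$ lie in $I_j$. Also $W=O(\varepsilon^{a_in_i})=o(H)$ there, by (5.1). Together with (5.2), this yields
$$\Lambda_k(\mu)\le\Big(\frac{N+1}{2mN}+o(1)\Big)M_k(E)^2,$$
where the $o(1)$ term is uniform in $\mu$. For small $\varepsilon$ the right side is less than $M_k(E)^2/C^2$. ∎

## 6 Sharpness in rate of convergence for the Lanczos algorithm

Let $\lambda$ be a simple eigenvalue of a Hermitian matrix $A$, with unit eigenvector $u$. Suppose that the other eigenvalues lie in $\lambda+E$, where $E\subset\mathbb R\setminus\{0\}$ is compact. Write $b=b_0u+b_\perp$ with $b_\perp\perp u$, and assume $b_0\ne0$ and $b_\perp\ne0$.

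For $p\in\mathcal P_{k-1}$, the angle between $u$ and $p(A-\lambda I)b$ has tangent $\|p(A-\lambda I)b_\perp\|_2/|b_0|$. Hence, as in Saad [14],
$$\frac{\tan\angle(u,\mathcal K_k)}{\tan\angle(u,b)}=\Lambda_{k-1}(\mu)^{1/2}\le M_{k-1}(E),\tag{6.1}$$
where $\mu$ is the normalized spectral measure of $(A-\lambda I,b_\perp)$.

The examples in [9] concern extreme eigenvalues. Theorem 5.1 shows that (6.1) is sharp for interior eigenvalues as well.

**Corollary 6.1.** *Let $E\subset\mathbb R\setminus\{0\}$ be a union of $m$ compact intervals, $\lambda\in\mathbb R$, and $n\ge m+2$. There are $A$ of order $n$ and $b$ as above such that*
$$\frac{\tan\angle(u,\mathcal K_k)}{\tan\angle(u,b)}\ge\frac{M_{k-1}(E)}{\sqrt{2m}}\qquad(1\le k\le n-m).$$

*Proof.* Let $(A',b')$ be the MINRES system of order $n-1$ from Theorem 5.1. Take $A=\operatorname{diag}(\lambda,\lambda I+A')$, $u=e_1$ and $b=(1,b'^{\,T})^T$, and apply (6.1). ∎

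**Remark 6.1.** The closed-form Kaniel–Saad bound for an interior eigenvector comes from one particular trial polynomial. Corollary 6.1 concerns the min-max bound (6.1) and makes no claim about that closed form.

## 7 Conclusions

For a prescribed order and condition number, the recurrence (4.1) gives the exact limit on how closely one system can follow the Chebyshev bound at all steps. The tridiagonal system (4.7) is the essentially unique system of that order to reach this limit.

On a union of $m$ intervals excluding the origin, one system follows the min-max bound within $\sqrt{2m}$ for $k\le n-m$. This constant does not depend on the positions or lengths of the intervals, and it is optimal among constants that depend only on $m$.

For $m\ge2$ we have not determined the best constant for an individual set $E$, and Theorem 5.1 does not cover the last steps $n-m<k<n$.
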